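# A Computational Dichotomy for Embeddings and Surrogate Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate loss and its link function share the work of solving a discrete prediction problem. An embedding gives the work to the surrogate, whose minimum value is the target Bayes risk, and achieves a linear regret bound. Least squares gives the work to the link, and achieves a square-root bound. We ask whether the link can carry a hard problem at any better rate, and show that it cannot. Under a mild identifiability condition on the target, any efficiently trainable surrogate with a regret bound of exponent above $1/2$ and polynomial constant yields an efficient inference algorithm. The surrogate need not be convex, and the link need not be computable. Thus, whenever some efficient surrogate beats the square root, an efficient polyhedral embedding attains the linear rate. For ranking under Kendall loss, for Jaccard loss, and for a simple submodular loss, we conclude that the exponent $1/2$ is optimal unless $\mathsf{NP}=\mathsf{RP}$. Under the randomized exponential time hypothesis, least squares is optimal for these targets up to a polylogarithmic factor.

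## 1 Introduction

To learn a discrete prediction such as a ranking or a set of labels, one usually minimizes a surrogate loss $L$ and then applies a link $\psi$ to obtain a report for the target loss $\ell$. The quality of the pair is measured by a regret bound, such as $R_\ell\le c\,R_L^{\alpha}$, which converts excess surrogate loss into excess target loss.

Finocchiaro, Frongillo, and Waggoner [9] show that the exponent $\alpha=1$ is always available. Every discrete loss is *embedded* by a polyhedral surrogate, and every consistent polyhedral surrogate has a linear regret bound. They also prove that embedding is equivalent to matching Bayes risks. This equivalence has a computational price: minimizing an embedding on a sample computes the optimal target loss on that sample, which is NP-hard for problems such as ranking.

Their framework suggests a way around this price. A consistent polyhedral surrogate need not embed the target itself. It suffices to embed a refinement of the target, and to let the link do the rest [9, § 7.2]. A refinement can be much simpler than the problem it refines. For example, sorting a ground set by cost determines an optimal basis for every matroid on that set. Least squares takes this idea to the extreme: it estimates a mean, leaves all combinatorial search to the link, and achieves $\alpha=1/2$ [7, 22]. We are thus led to the following question.

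> *Can a surrogate leave the hard part of the target to the link, and still have a regret bound better than the square root?*

We show that it cannot. Informally, a surrogate is *trainable* if one can approximately minimize it on a sample in polynomial time, and *inference* is the same task for the target. A surrogate has *regret exponent* $\alpha$ if the bound above holds with $c$ polynomial in the problem size $k$, once the surrogate is scaled to have Bayes risk at most $1$. A target is *identifiable* if, roughly, a report can be read off from its losses on a few labels. (See § 2.)

**Theorem 1.** *For an identifiable family of discrete losses $\ell$, the following are equivalent.*

1. *Inference for $\ell$ is tractable.*
2. *Some trainable polyhedral surrogate embeds $\ell$ and has regret exponent $1$.*
3. *Some trainable surrogate has regret exponent greater than $1/2$.*

The substance of the theorem is the implication from (3) to (1), which we prove in § 3 by a reduction that never evaluates the link. We train the surrogate along a random path of label distributions. Where the path crosses a boundary between two target reports, the surrogate loss vector must change rapidly, and in almost the same direction as the target loss vector. Rounding this direction reveals the next optimal report.

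In § 5 we apply the reduction to three targets, each defined in § 2.4.

**Theorem 2.** *Let $\ell$ be Kendall loss, Jaccard loss, or the pair loss. Least squares is trainable and satisfies $R_\ell\le\sqrt{2R_L}$.*

*(a) Unless $\mathsf{NP}=\mathsf{RP}$, no trainable surrogate has regret exponent greater than $1/2$.*

*Moreover, there is a constant $C$ such that the following hold under the randomized exponential time hypothesis.*

*(b) For fixed $\alpha\in(1/2,1]$, no trainable surrogate satisfies $R_\ell\le 2^{k^{1/C}}R_L^\alpha$ for all large $k$.*

*(c) Let $\epsilon_k\ge 1/\mathrm{poly}(k)$ be rationals computable in polynomial time, with $\delta_k:=\epsilon_k^2\log_2^Ck\le1$. No trainable surrogate satisfies $R_L\le\delta_k\Rightarrow R_\ell\le\epsilon_k$ for all large $k$.*

Least squares achieves the implication in (c) with $\delta_k=\epsilon_k^2/2$, so it is optimal up to the logarithmic factor. We also show that this factor cannot be removed from the statement.

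Earlier square-root barriers restrict either the surrogate or the task. Frongillo and Waggoner [11] prove one for locally smooth and strongly convex surrogates. Bao and Takatsu [2] prove one for estimating the label distribution itself. Smoothness alone is no obstacle to a linear bound [5, 17]. Osokin, Bach, and Lacoste-Julien [20] stress that the constants in normalized regret bounds can be exponential, and compute them for quadratic surrogates. Lower bounds on prediction dimension [21, 23] concern exactly consistent convex surrogates. For Jaccard loss, Zhang [23] avoids them with an approximately consistent surrogate that has a square-root bound, and part (c) covers such surrogates as well. To our knowledge, Theorem 2 is the first square-root barrier that applies to all efficient surrogates for a discrete target.

## 2 Setting

We first recall the notions we need from the embedding framework, and then describe the computational model.

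### 2.1 Notation and Losses

Let $\mathcal Y$ be a finite set of labels and $\Delta_{\mathcal Y}$ the set of distributions on it. A *target* is a map $\ell:\mathcal R\to[0,1]^{\mathcal Y}$ on a finite set of reports. A *surrogate* is a map $L:\mathcal U\to\mathbb R_+^{\mathcal Y}$ on an arbitrary set. Its Bayes risk and regret are
$$\underline L(p)=\inf_{u\in\mathcal U}\langle p,L(u)\rangle,\qquad R_L(u,p)=\langle p,L(u)\rangle-\underline L(p),$$
and likewise for $\ell$. Since rescaling $L$ changes the constant in a regret bound, **we assume throughout that $\underline L\le1$**.

A surrogate on $\mathbb R^d$ is *polyhedral* if each coordinate is a maximum of finitely many affine functions. By [9, Proposition 2], a surrogate on $\mathbb R^d$ whose infima are attained *embeds* $\ell$ if and only if $\underline L=\underline\ell$. The reader may take this as the definition.

We consider families of losses indexed by a size $k$, which we usually suppress. Labels and target reports are strings of length $\mathrm{poly}(k)$, and $\ell$ can be evaluated in polynomial time. Polynomial time always allows a polynomial dependence on $k$.

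### 2.2 Links and Regret Bounds

A *link* $\psi$ maps each $u\in\mathcal U$ to a possibly random report, and $R_\ell(\psi(u),p)$ denotes the expected regret. We place no computational restriction on links.

**Definition 1 (Transfer, exponent).** A surrogate $L$ has an *$(\epsilon,\delta)$-transfer* to $\ell$ if some link satisfies
$$R_L(u,p)\le\delta\implies R_\ell(\psi(u),p)\le\epsilon\qquad\text{for all }u,p.$$
A family of surrogates has *regret exponent* $\alpha\in(0,1]$ if there are links and a polynomial $c$ such that $R_\ell(\psi(u),p)\le c(k)R_L(u,p)^\alpha$ for all $k,u,p$.

A regret bound for hypotheses on a feature space implies the corresponding bound above, by taking a single feature value. Note that a transfer concerns one accuracy level only, and does not require consistency.

### 2.3 Training and Inference

A *sample* is a list of labels, possibly with repetitions.

**Definition 2 (Trainable).** A *training oracle* for $L$ receives labels $y_1,\dots,y_m$, a rational distribution $p$ on them, and an accuracy $\tau>0$. It returns $w\in\mathbb Q^m$ such that, for some $u$ with $R_L(u,p)\le\tau$, we have $|w_j-L(u)_{y_j}|\le\tau$ for all $j$. A family is *trainable* if a randomized algorithm does so with probability at least $1-\tau$, in time polynomial in its input length and $1/\tau$.

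This definition asks only that we can fit a constant hypothesis and report its losses. It includes the convex surrogates of polynomial dimension that can be evaluated efficiently and have polynomially bounded Lipschitz constants and minimizers. As $u$ need not be written down, it also includes kernel methods.

**Definition 3 (Inference).** Inference is *tractable* if a randomized algorithm, given $\tau>0$ and a sample with empirical distribution $p$, finds $r$ with $R_\ell(r,p)\le\tau$ with probability at least $2/3$, in time polynomial in its input length and $1/\tau$.

Repeating the algorithm and keeping the best report boosts the success probability. As $\ell$ is bounded, we may also allow weighted lists of labels, by rounding them to samples.

### 2.4 Identifiable Targets

Renaming the reports changes only the link. To extract reports from a surrogate, we therefore need some way to pass from loss values back to names.

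**Definition 4 (Identifiable).** A family of targets is *identifiable* if one can compute the following in polynomial time.

1. A set $Q\subseteq[0,1]\cap\mathbb Q$ containing all values of $\ell$, and an integer $M\le\mathrm{poly}(k)$ such that distinct elements of $Q$ differ by at least $1/M$.
2. A label $y_0$ and a report $r_0$ which is the unique minimizer of $\ell(\cdot)_{y_0}$.
3. A list of *probe* labels on which distinct reports have distinct loss vectors.

We also require a polynomial-time *lookup*, which takes one value in $Q$ per probe and returns the report with those losses, if there is one.

Our three examples have $\mathcal R=\mathcal Y$ and satisfy the first condition with $M=k^2$. They vanish exactly when $r=y$, which gives the second.

- **Kendall loss** is the fraction of pairs on which two rankings of $k$ items disagree. For each pair, take two probes that differ only by swapping that pair in adjacent positions. Comparing their losses reveals how $r$ orders the pair.
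- **Jaccard loss** on subsets of $[k]$ is $|r\triangle y|/|r\cup y|$, with $0/0=0$. The probes are the singletons, since $i\in r$ exactly when $\ell(r)_{\{i\}}<1$.
- **Pair loss** on $\{-1,1\}^k$ is $f(\{i:r_i\ne y_i\})$, where $f(I)=1-(1-|I|/k)^2$. It is the probability of an error in at least one of two independently drawn coordinates. Since $f$ is increasing and submodular, it is among the targets of the Lovász hinge [9, § 5.3]. The probes are the all-ones vector and its $k$ neighbors.

In each case, the lookup reads off a candidate report and checks its losses.

## 3 Recovering Target Reports from Surrogate Losses

In this section we prove the reduction behind both main theorems. In its statement, $M$ may be replaced by any larger integer.

**Theorem 3.** *Let $\ell$ be identifiable. Given a sample, let $m$ be its length plus the number of probes plus one. Suppose $L$ has an $(\epsilon,\delta)$-transfer to $\ell$, where $\epsilon$ is a given positive rational and*
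$$(5mM)^{12}\,\epsilon^2\le\delta\le1.$$
*Then a randomized algorithm finds, with probability at least $3/4$, a report whose total loss on the sample exceeds the minimum by less than $1/M$. It makes at most $1/\epsilon$ nonadaptive calls to a training oracle with accuracy $\epsilon^2$, each of which may fail with probability $\epsilon^2$. Its remaining time is polynomial in $M$, $1/\epsilon$, and the lengths of the input and the oracle's answers.*

List $y_0$, the probes, and the sample as $y_1,\dots,y_m$, with $y_1=y_0$. For the rest of the section we restrict all loss vectors to this list. The set $V=\ell(\mathcal R)\subseteq Q^m$ is then in bijection with $\mathcal R$. Also, $|Q|\le M+1\le2M$.

We use the parameters
$$W=4mM,\quad S=m(W+4),\quad h=3SM\epsilon,\quad s=20Mh,\quad A=200m^2SM^5.$$
Since $S\le8m^2M$, we have $160AM^2h^2=288000\,m^2S^3M^9\epsilon^2\le(5mM)^{12}\epsilon^2$. We also have $(sM)^2=400M^4h^2\le160AM^2h^2$. The hypothesis therefore gives
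$$160AM^2h^2\le\delta,\qquad 2h\le sM\le1,\qquad 8S\epsilon^2\le\delta.\tag{1}$$

### 3.1 Curvature of the Bayes risks

It is convenient to work with unnormalized weights $x$ in the box $\mathcal D=[1,W+4]^m$, on which $1\le\|x\|_1\le S$. Let $p_x$ be the distribution proportional to $x$, and define the concave functions
$$G(x)=\min_{v\in V}\langle x,v\rangle=\|x\|_1\,\underline\ell(p_x),\qquad H(x)=\inf_u\langle x,L(u)\rangle=\|x\|_1\,\underline L(p_x).$$
An *answer at $x$* is a correct output of the training oracle for $p_x$ with accuracy $\epsilon^2$. We first observe that $H$ is Lipschitz, and that answers are approximate supergradients.

**Lemma 1.** *For $x,x'\in\mathcal D$ we have $|H(x)-H(x')|\le S\|x-x'\|_\infty$. If $w$ is an answer at $x$, then*
$$H(x')\le H(x)+\langle w,x'-x\rangle+\delta/4.$$

*Proof.* Let $\eta=\|x-x'\|_\infty$. Then $x'\le(1+\eta)x$ coordinatewise. As $L\ge0$ and $H(x)\le S$, we get $H(x')\le(1+\eta)H(x)\le H(x)+S\eta$. The first claim follows by symmetry.

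For the second, let $u$ be the surrogate report underlying $w$. Since $\|x\|_1\le S$ and $\|x'-x\|_1\le S$,
$$H(x')\le\langle x,L(u)\rangle+\langle x'-x,L(u)\rangle\le H(x)+\langle w,x'-x\rangle+2S\epsilon^2.$$
Now apply (1). ∎

We measure the curvature of a concave function $F$ by its second difference
$$J_F(x,z)=2F(x)-F(x+z)-F(x-z)\ge0.$$
Bao and Takatsu [2] use the same quantity to study regret bounds for proper losses. The next lemma is the only place where the link appears.

**Lemma 2.** *If $x\pm z\in\mathcal D$ and $J_G(x,z)>2S\epsilon$, then $J_H(x,z)\ge\delta$.*

*Proof.* Suppose $J_H(x,z)<\delta$. For every $u$,
$$\sum_\pm\|x\pm z\|_1R_L(u,p_{x\pm z})=J_H(x,z)+2\big(\langle x,L(u)\rangle-H(x)\big).$$
Choose $u$ so that the right side is at most $\delta$. Both surrogate regrets are then at most $\delta$. By the transfer, $v=\mathbb E\,\ell(\psi(u))$ satisfies $\langle x\pm z,v\rangle-G(x\pm z)\le S\epsilon$. Adding these two inequalities and using $\langle x,v\rangle\ge G(x)$ gives $J_G(x,z)\le2S\epsilon$. ∎

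### 3.2 Crossing a boundary

Suppose two target loss vectors $v,v'$ are optimal on either side of a boundary, whose normal is therefore $v-v'$. If $L$ is polyhedral and consistent, its level sets refine those of $\ell$. At a generic point of the boundary, the optimal surrogate loss vector then jumps by a multiple of $v-v'$.

We now show that approximately the same is true of any surrogate with our transfer, provided $H$ is not too curved *along* the boundary.

**Lemma 3.** *Let $x\in[2,W+3]^m$, let $v,v'\in V$ both minimize $\langle x,\cdot\rangle$, and let $a=v-v'$ have $a_i\ne0$. Suppose that*
$$J_H(x,s\zeta_j)\le As^2\quad\text{for all }j\ne i,\qquad\text{where }\zeta_j=e_j-\frac{a_j}{a_i}e_i.\tag{2}$$
*Let $w^\pm$ be answers at $x^\pm=x\pm h_\pm e_i$, where $h_\pm\ge h$ and $h_-+h_+=3h$. Then $w=w^--w^+$ satisfies $w_i>0$ and*
$$\left|\frac{w_j}{w_i}-\frac{a_j}{a_i}\right|<\frac1{2M}\qquad\text{for all }j.$$

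*Proof.* We have $|a_i|\ge1/M$, so $\|\zeta_j\|_\infty\le M$. By (1), all points used below lie in $\mathcal D$. Write $\eta=\delta/4$. By Lemma 1, the affine functions
$$T^\pm(x')=H(x^\pm)+\langle w^\pm,x'-x^\pm\rangle+\eta$$
are upper bounds for $H$ on $\mathcal D$.

We first bound $w_i$ from below. Since
$$G(x+he_i)\le G(x)+h\min(v_i,v_i'),\qquad G(x-he_i)\le G(x)-h\max(v_i,v'_i),$$
we have $J_G(x,he_i)\ge h/M=3S\epsilon$. Lemma 2 gives $J_H(x,he_i)\ge\delta$. From $T^\pm(x)\ge H(x)$ and concavity,
$$w_i^-\ge\frac{H(x)-H(x-he_i)-\eta}{h},\qquad w_i^+\le\frac{H(x+he_i)-H(x)+\eta}{h}.$$
Subtracting,
$$w_i\ge\frac{\delta-2\eta}{h}=\frac{\delta}{2h}.\tag{3}$$

Next we bound the gap $g=(T^-+T^+-2H)(x)$. The numbers $(T^+-H)(x^-)$ and $(T^--H)(x^+)$ are nonnegative and sum to $3hw_i+2\eta$. Hence the convex function $T^-+T^+-2H$ is at most $3hw_i+3\eta$ at both $x^-$ and $x^+$, and so also at $x$. By (3), $g\le\frac92hw_i$.

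Finally, let $z=\pm s\zeta_j$. Adding $H(x+z)\le T^+(x+z)$ and $H(x-z)\le T^-(x-z)$ gives
$$\langle w,z\rangle\le J_H(x,z)+g\le As^2+\tfrac92hw_i.$$
Dividing by $sw_i$, and using (3) and then (1),
$$\left|\frac{w_j}{w_i}-\frac{a_j}{a_i}\right|\le\frac{2Ash}{\delta}+\frac{9h}{2s}\le\frac1{4M}+\frac9{40M}<\frac1{2M}.\qquad∎$$

The last display explains the threshold $1/2$. At scale $\epsilon$, the transfer forces a second difference of $\delta$ across the boundary, while condition (2) allows one of order $\epsilon^2$ along it. The normal direction stands out as soon as $\delta/\epsilon^2$ is large.

### 3.3 A random path

We now construct a path on which (2) holds at every crossing. Let $N_\epsilon$ be the denominator of $\epsilon$, and let $\kappa=1/(N_\epsilon m(2M)^{2m})$. Both $1/\kappa$ and $s/\kappa$ are integers. Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $\{0,\kappa,\dots,1-\kappa\}$.

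Call coordinate $j$ *light* if $x_j=2+\xi_j$, and *heavy* if $x_j=2+W+\xi_j$. The path starts with coordinate $1$ heavy and all others light. It raises the sample coordinates from light to heavy, one at a time, and finally lowers coordinate $1$ to light. It thus consists of at most $m$ axis-parallel segments in $[2,W+3]^m$, which we call *sweeps*.

**Lemma 4.** *With probability at least $0.84-\epsilon$, both of the following hold.*

*(a) At each endpoint $x$ of a sweep, the values $\langle x,v\rangle$ for $v\in V$ are distinct.*

*(b) If $x$ lies on a sweep in direction $i$, and $v,v'$ minimize $\langle x,\cdot\rangle$ with $v_i\ne v'_i$, then (2) holds.*

*Proof.* For (a), fix an endpoint and two vectors with $v_j\ne v'_j$. Given the other coordinates of $\xi$, at most one value of $\xi_j$ produces a tie. There are at most $2m$ endpoints and $(2M)^{2m}/2$ pairs, so (a) fails with probability at most $1/N_\epsilon\le\epsilon$.

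For (b), we cannot afford a union bound over pairs of reports. Instead, fix a sweep in direction $i$, an index $j\ne i$, and only the four values $v_i,v_j,v'_i,v'_j\in Q$, with $v_i\ne v_i'$. Condition on all coordinates of $\xi$ except $t:=\xi_j$. On this sweep, $x_i$ ranges over a fixed interval, $x_j$ is a constant plus $t$, and the other coordinates are fixed.

If $v$ is optimal at a point of the sweep, then $\sum_{l\ne i,j}x_lv_l$ must equal the minimum of this sum over all vectors in $V$ with the prescribed values $v_i,v_j$. Call this minimum $\mu$, and define $\mu'$ likewise. (If either set of vectors is empty, there is nothing to prove.) Neither minimum depends on $t$ or $x_i$. A tie between such optimal vectors therefore requires
$$\mu+v_ix_i+v_jx_j=\mu'+v_i'x_i+v_j'x_j.$$
This equation places the tie at the point $x(t)=x(0)+t\zeta_j$ of a fixed line.

The grid values $t$ for which $x(t)$ lies on the sweep, if there are any, form a run $t_0,t_0+\kappa,\dots,t_1$. For $t\in[t_0-s,t_1]$, let $d(t)=H(x(t+s))-H(x(t))$. These points lie in $\mathcal D$ because $sM\le1$, so Lemma 1 gives $|d(t)|\le SMs$.

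Now $J_H(x(t),s\zeta_j)=d(t-s)-d(t)$. Summed over the run, this telescopes to a difference of two sums with $s/\kappa$ terms each. Hence
$$\kappa\sum_{t=t_0}^{t_1}J_H(x(t),s\zeta_j)\le2SMs^2.$$
By Markov's inequality, the probability that $t$ is in the run and $J_H(x(t),s\zeta_j)>As^2$ is at most $2SM/A$. There are at most $m^2(2M)^4$ choices of the sweep, the index, and the four values. So (b) fails with probability at most $32m^2SM^5/A=0.16$. ∎

### 3.4 The reduction

We do not know where the crossings are, so we try every direction that the surrogate offers. False candidates do no harm, since we can evaluate the target loss.

**Construction 1.** Draw the path and set $r=r_0$. For each sweep in turn, with direction $i$ and final point $\bar x$, do the following.

1. Query the oracle at the points on the line through the sweep whose $i$th coordinate is $1,1+h,1+2h,\dots$, up to $W+4$. For every two points three steps apart, subtract the answer at the higher point from the answer at the lower. Let $\mathcal W$ be the set of these differences $w$ with $w_i>0$.
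2. Create a table with one slot for each value in $Q$, and place $r$ in slot $\ell(r)_i$.
3. Repeat the following for $M$ rounds. For each report $r'$ in the table at the start of the round, each $w\in\mathcal W$, and each $q\in Q$, form
$$\ell(r')+\big(q-\ell(r')_i\big)\,w/w_i.$$
Round its probe coordinates to the nearest elements of $Q$ and call the lookup. If the lookup returns $r''$, place $r''$ in slot $\ell(r'')_i$, unless that slot holds a report with no larger value of $\langle\bar x,\ell(\cdot)\rangle$.
4. Replace $r$ by a report in the table minimizing $\langle\bar x,\ell(\cdot)\rangle$.

After the last sweep, output $r$.

*Proof of Theorem 3.* The number of queries is at most $m(W+4)/h=S/h\le1/\epsilon$, and the time bound is clear. As $\epsilon\le5^{-6}$, with probability at least $0.84-2\epsilon\ge3/4$ all answers are correct and both parts of Lemma 4 hold. Assume so. We show that $r$ is optimal at each endpoint of a sweep.

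At the start of the path, any report other than $r_0$ pays at least $W/M=4m$ more on coordinate $1$. It saves at most $3m$ on the others. So $r_0$ is optimal there.

Now consider a sweep in direction $i$ at whose start $r$ is optimal. Along the sweep, $G$ is concave and piecewise linear in $x_i$ with slopes in $Q$, so it has at most $M+1$ pieces. Two vectors with the same $i$th coordinate differ by a constant along the sweep, and this constant is nonzero by Lemma 4(a). Each piece therefore has a unique optimal vector.

Call these vectors $v^0,\dots,v^n$ in order, where $n\le M$. By Lemma 4(a), $v^0=\ell(r)$. Each $v^l$ is the best possible occupant of its slot, and so is never removed once it enters the table.

Suppose $v^{l-1}$ is in the table at the start of a round. Let $x$ be the breakpoint where it ties with $v^l$. Since $x_i\in[2,W+3]$ and $2h\le1$, two query points three steps apart lie on either side of $x$, each at distance at least $h$. By Lemma 4(b), Lemma 3 applies to the difference $w$ of their answers. Thus $w\in\mathcal W$. For $q=v_i^l$ we have $|q-v_i^{l-1}|\le1$, so the vector formed in step 3 is within less than $1/(2M)$ of $v^l$ in every coordinate. Rounding and lookup therefore insert $v^l$. After $M$ rounds the table contains $v^n$, which step 4 selects.

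At the end of the path, the weighted loss of a report is $W$ times its total loss on the sample, plus a term in $[0,3m]$. The output is therefore within $3m/W<1/M$ of the minimum total loss. ∎

Several ingredients of this proof have precedents. Following an optimum as the objective moves is the parametric method of Gass and Saaty [13]. Onn and Rothblum [19] optimize using a membership test and a given list of edge directions, whereas here the directions must be discovered. Lee, Sidford, and Vempala [16] use the small average curvature of Lipschitz convex functions to compute subgradients. Finally, Hertrich and Loho [14] optimize over a polytope $P$ given linear programs for both $P'$ and the Minkowski sum $P+P'$, and show that the sum can have a much smaller linear program than $P$. Our surrogate plays the role of the sum alone, and it need not be polyhedral or refine the target exactly.

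## 4 Embeddings and the Dichotomy

We now complete the proof of Theorem 1, and then identify the best exponent on the hard side of the dichotomy. Both steps use a factorization
$$\ell(r)_y=\langle\sigma(r),\rho(y)\rangle+b(y),\qquad\sigma(r),\rho(y)\in\mathbb R^d.\tag{4}$$
One always exists with $d=|\mathcal Y|$.

### 4.1 Embeddings from inference

Let $P=\operatorname{conv}\sigma(\mathcal R)$ and $\Lambda\ge\max_y\|\rho(y)\|_1$. Writing $d_\infty(u,P)$ for the distance from $u$ to $P$ in the maximum norm, define the polyhedral surrogate
$$L(u)_y=\langle u,\rho(y)\rangle+b(y)+\Lambda\,d_\infty(u,P).\tag{5}$$

**Lemma 5.** *The surrogate (5) embeds $\ell$. It satisfies $R_\ell\le R_L$ with a randomized link, and $R_\ell\le(d+1)R_L$ with a deterministic one. If inference is tractable, it is trainable.*

*Proof.* Given $u$, use Carathéodory's theorem to write a nearest point of $P$ as a convex combination $\sum_r\lambda_r\sigma(r)$ with at most $d+1$ terms. Hölder's inequality gives $L(u)\ge\sum_r\lambda_r\ell(r)\ge0$ coordinatewise. Since also $L(\sigma(r))=\ell(r)$, the infima are attained and $\underline L=\underline\ell$.

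It follows that $\sum_r\lambda_rR_\ell(r,p)\le R_L(u,p)$. Sampling from $\lambda$ gives the first link, and taking its heaviest report gives the second. To train $L$, find a nearly optimal $r$ and return its losses, which are the losses of $u=\sigma(r)$. ∎

This lemma is a variant of known constructions [9, 18], and the heaviest-report link appears in Cao et al. [5]. For the converse, we restate Theorem 3 in terms of exponents.

**Corollary 1.** *Fix $\alpha\in(1/2,1]$, and suppose $R_\ell\le cR_L^\alpha$ for an integer $c\ge1$. Then Theorem 3 applies with*
$$1/\epsilon=\big(c\,(5mM)^{12}\big)^{\lceil1/(2\alpha-1)\rceil}.$$

*Proof.* The bound gives an $(\epsilon,\delta)$-transfer with $\delta=(\epsilon/c)^{1/\alpha}\le1$. With $K=(5mM)^{12}$, the condition $\delta\ge K\epsilon^2$ is equivalent to $\epsilon^{-(2\alpha-1)}\ge cK^\alpha$, which holds. ∎

*Proof of Theorem 1.* Lemma 5 shows that the first statement implies the second, which trivially implies the third. Given the third and an accuracy $\tau$, increase $M$ to be at least $1/\tau$ and apply Corollary 1. As $1/\epsilon$ is polynomial in $k$, $m$, and $1/\tau$, so is the running time. ∎

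In this generality, the embedding may have exponential dimension. For a natural class of low-rank targets it is efficient in a stronger sense. Call the factorization (4) *balanced* if the following hold.

- The dimension $d$ is polynomial, the maps $\sigma,\rho,b$ are computable in polynomial time, and $\sigma,\rho$ have entries in $[-1,1]$.
- For some $\beta\ge1/\mathrm{poly}(k)$, one can compute, for each $i$ and each sign, a weighted list of labels on which $\rho$ has mean $\pm\beta e_i$.

For example, Kendall loss is balanced in its pairwise coordinates, since two rankings can agree on one chosen pair and disagree on all others.

**Proposition 1.** *Suppose the factorization is balanced and inference is tractable. Take $\Lambda=d$ in (5). Then with high probability, in time polynomial in the input length, $\|u\|_\infty$, and $1/\tau$, one can evaluate $L(u)_y$ to within $\tau$ and compute a randomized link satisfying $R_\ell\le R_L+\tau$.*

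*Proof.* The distance $d_\infty(u,P)$ is the value of the zero-sum game with payoff $\langle\pm e_i,\sigma(r)-u\rangle$, in which the maximizer has $2d$ strategies. Given a mixed strategy with mean $\theta$, the same mixture of the label lists gives $\rho$ the mean $\beta\theta$. Inference therefore supplies approximate best responses for the minimizer.

Multiplicative weights [10] then finds, in polynomially many rounds, a distribution $\lambda$ on reports with
$$\|\mathbb E_\lambda\sigma(r)-u\|_\infty\le d_\infty(u,P)+\tau/d.$$
This evaluates $L$ to within $\tau$. It also gives $\mathbb E_\lambda\ell(r)\le L(u)+\tau$ coordinatewise, so $\lambda$ is the required link. ∎

### 4.2 Least squares

Suppose now that (4) holds with $\|\rho(y)\|_2\le1$, that $\sigma(\mathcal R)$ has Euclidean diameter at most $B$, and that the inner products $\langle\rho(y),\rho(y')\rangle$ are computable in polynomial time. The dimension is unrestricted. We recall the standard analysis of $L(u)_y=\|u-\rho(y)\|_2^2$ [7, 22].

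Its Bayes risk is at most $1$. Its minimizer is the mean $\bar\rho=\mathbb E_p\rho(y)$, whose losses can be computed from inner products, so it is trainable. Its regret is $\|u-\bar\rho\|_2^2$. If the link picks $r$ minimizing $\langle\sigma(r),u\rangle$, and $r^*$ is optimal for $p$, then
$$R_\ell(r,p)=\langle\sigma(r)-\sigma(r^*),\bar\rho\rangle\le\langle\sigma(r)-\sigma(r^*),\bar\rho-u\rangle\le B\sqrt{R_L(u,p)}.\tag{6}$$
Together with Theorem 1, this leaves only two possibilities.

**Corollary 2.** *Let $\ell$ be identifiable and have such a factorization with $B\le\mathrm{poly}(k)$. The largest regret exponent of a trainable surrogate is $1$ if inference is tractable, and exactly $1/2$ otherwise.*

## 5 Application to Specific Targets

We now prove Theorem 2, and then compare its conclusion with the behavior of the Lovász hinge.

For each of our three targets, $1-\ell(r)_y$ is the probability that $r$ and $y$ receive the same value under a random hash. For Kendall loss the hash is the order of a random pair. For the pair loss it is the values at two random coordinates. For Jaccard loss it is MinHash [4], with a special value for the empty set. Hence $1-\ell(r)_y=\langle\rho(r),\rho(y)\rangle$ for unit vectors with nonnegative inner products. Taking $\sigma=-\rho$ and $b=1$, eq. (6) gives $R_\ell\le\sqrt{2R_L}$.

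### 5.1 Optimality of least squares

The lower bounds need hardness of inference with an inverse-polynomial gap. Hardness is known for Kendall loss [3] and Jaccard loss [6]. Appendix A proves the form we use.

**Lemma 6.** *For each of the three targets, a polynomial-time reduction maps a 3-CNF formula to a size $k_0\ge2$, a sample, and a threshold $\theta$. The minimum total loss on the sample is at most $\theta$ if the formula is satisfiable, and at least $\theta+1/k_0^2$ otherwise.*

Applied directly, Theorem 3 would show that least squares is optimal up to a polynomial factor. To make the factor polylogarithmic, we place a small instance inside a much larger one.

Given a label $y$ of size $k_0$, let $y^t$ be the label of size $k=tk_0$ obtained by replacing each item or coordinate with a block of $t$ copies. In a ranking, each block is contiguous and has a fixed internal order.

**Lemma 7.** *If $L$ has an $(\epsilon,\delta)$-transfer to $\ell_k$, then $L'(u)_y=L(u)_{y^t}$ has a $(2\epsilon,\delta)$-transfer to $\ell_{k_0}$.*

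*Proof.* We have $\ell_k(r^t)_{y^t}=\lambda\,\ell_{k_0}(r)_y$. Here $\lambda=t(k_0-1)/(tk_0-1)\ge1/2$ for Kendall loss, and $\lambda=1$ otherwise.

Given any report $r$ of size $k$, let $r'$ be its restriction to one representative of each block, chosen uniformly and independently. We claim that
$$\lambda\,\mathbb E\,\ell_{k_0}(r')_y\le\ell_k(r)_{y^t}\qquad\text{for all }y.$$
For Kendall loss, the left side is exactly the contribution of pairs from different blocks. For the pair loss, the fraction of coordinates on which $r$ agrees with $y^t$ is the expected fraction on which $r'$ agrees with $y$, and Jensen's inequality applies. For Jaccard loss and $y\ne\emptyset$, independence and Jensen's inequality give
$$1-\ell_k(r)_{y^t}=\frac{\mathbb E|r'\cap y|}{|y|+\mathbb E|r'\setminus y|}\le\mathbb E\,\frac{|r'\cap y|}{|y|+|r'\setminus y|}.$$
For $y=\emptyset$, it suffices that $r=\emptyset$ implies $r'=\emptyset$.

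Let $p^t$ be the image of $p$ under $y\mapsto y^t$. The identity and the claim show that $\underline{\ell_k}(p^t)=\lambda\,\underline{\ell_{k_0}}(p)$. Hence $\lambda\,\mathbb ER_{\ell_{k_0}}(r',p)\le R_{\ell_k}(r,p^t)$. As $R_{L'}(u,p)=R_L(u,p^t)$, composing the link with $r\mapsto r'$ proves the lemma. ∎

The *randomized exponential time hypothesis* states that, for some $\eta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\eta N})$. We only need it to exclude time $2^{O(\sqrt N)}$.

*Proof of Theorem 2.* The upper bound was shown above. Take a formula on $N$ variables without repeated clauses, apply Lemma 6, and set $M=k_0^2$. For some constant $C_0$ and all large $N$, we have $k_0\le(5mM)^{12}\le N^{C_0}$. Let $C=2C_0+2$.

Whenever Theorem 3 applies, we decide satisfiability with one-sided error, by checking whether its output has total loss below $\theta+1/M$. Instances with bounded $k_0$ can be solved by enumeration.

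For (a), Corollary 1 makes this a polynomial-time algorithm, so $\mathsf{NP}=\mathsf{RP}$.

For (b), we have $k_0^{1/C}\le\sqrt N$. Corollary 1 with $c=2^{\lceil\sqrt N\rceil}$ then gives time $2^{O(\sqrt N)}$.

For (c), take $t=2^{\lceil\sqrt N\rceil}$ and $k=tk_0$. Lemma 7 gives a $(2\epsilon_k,\delta_k)$-transfer to $\ell_{k_0}$. As $\log_2k\ge\sqrt N$,
$$1\ge\delta_k\ge\epsilon_k^2N^{C_0+1}\ge(5mM)^{12}(2\epsilon_k)^2.$$
So Theorem 3 applies. The training algorithm for $L$ implements the oracle for $L'$, and the total time is $\mathrm{poly}(k)=2^{O(\sqrt N)}$. ∎

Part (b) constrains the linear bound of [9, Theorem 7]. For targets with values in $[0,1]$, that bound has constant at most $H_L/\epsilon_\psi$, the Hoffman constant of the surrogate divided by the separation of the link. Under the hypothesis, every trainable consistent polyhedral surrogate for these targets must have $H_L/\epsilon_\psi>2^{k^{1/C}}$ for infinitely many $k$.

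The logarithmic factor in part (c) cannot be dropped, as we show in Appendix B.

**Proposition 2.** *Let $t=\lceil\log_2k\rceil$. The pair loss has a trainable convex surrogate with $R_\ell\le R_L+2/\sqrt t$.*

This surrogate has an $(\epsilon,\delta)$-transfer with $\epsilon=3/\sqrt t$ and $\delta=1/\sqrt t=\epsilon^2\sqrt t/9$. For the pair loss, then, part (c) is false for every $C<1/2$.

### 5.2 Lovász hinge and the value of abstaining

Let $f$ be the set function defining the pair loss, and $F$ its Lovász extension. The Lovász hinge is $L^f(u)_y=F((\mathbb 1-u\odot y)_+)$, where $\odot$ is the coordinatewise product. It is trainable. Finocchiaro, Frongillo, and Nueve [8] show that it is inconsistent for its intended target whenever $f$ is not modular. It instead embeds
$$\ell^f_{\rm abs}(v)_y=f(\{i:v_iy_i<0\})+f(\{i:v_iy_i\le0\}),\qquad v\in\{-1,0,1\}^k,$$
where $v_i=0$ means abstaining on coordinate $i$.

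The regret bound for this embedded loss has constant $1$. Clipping $u$ to $[-1,1]^k$ does not increase $L^f$. For clipped $u$, let $v_i^\theta=\operatorname{sgn}(u_i)\mathbb 1\{|u_i|>\theta\}$, with $\theta$ uniform on $[0,1]$. Then
$$L^f(u)_y=\int_{-1}^1f(\{i:u_iy_i<\theta\})\,d\theta=\mathbb E\,\ell^f_{\rm abs}(v^\theta)_y,$$
and the Bayes risks match.

Thus, for the same function $f$, the best efficient exponent is $1$ when abstention is allowed. Unless $\mathsf{NP}=\mathsf{RP}$, it is $1/2$ when abstention is not allowed. Any repair of the inconsistency of the Lovász hinge must then give up either efficient training or a linear bound with polynomial constant.

## 6 Conclusion

A link can carry a hard inference problem, but only at the square-root rate. For identifiable targets, embeddings are therefore complete in a computational sense: if any trainable surrogate has an exponent above $1/2$, a trainable embedding has exponent $1$. Several questions remain.

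**The logarithmic factor.** We have not optimized the constant $C$. Moreover, Proposition 2 improves on least squares only at inverse-polylogarithmic accuracy. We do not know whether an unbounded improvement is possible at accuracy $1/\mathrm{poly}(k)$.

**Restricted distributions.** The reduction visits distributions at which optimal reports tie, so it says nothing about bounds that assume a margin. It would be useful to know which restrictions on the label distribution allow faster rates without inference.

**Choosing what to embed.** In § 5.2, adding reports turns a hard target into an easy one. For a general target, one could ask how little its Bayes risk must change to make inference tractable, and whether the added reports have as clear a meaning as abstention.

## A Proving Lemma 6

For Kendall loss, it is NP-complete to decide whether some ranking has at most a given total number of disagreements with a sample [3]. Total losses are multiples of $1/\binom{k_0}2$, which gives the gap.

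For the other two targets we reduce from unweighted Max-Cut, which is NP-complete [12]. Let the graph have vertex set $[n]$ and edge set $E\ne\emptyset$. Take the first $n$ columns of a Sylvester–Hadamard matrix of order between $n$ and $2n$. For each edge $ij$ and each row $y$, overwrite $y_j$ by $-y_i$, and put both the result and its negation into a sample $Z$.

Among the labels for one edge $ij$, the product $y_iy_j$ equals $-1$, and every other product of two distinct coordinates has mean zero. Therefore, for $r\in\{-1,1\}^n$,
$$\mathbb E_Z\,y=0,\qquad\mathbb E_Z\langle r,y\rangle^2=n-2+\frac{4\,\mathrm{cut}(r)}{|E|},\qquad\mathbb E_Z\big[y_i\langle\mathbb 1,y\rangle\big]=1-\frac{\deg i}{|E|}.\tag{7}$$
Below, "const" denotes an efficiently computable number that does not depend on $r$.

**Pair loss.** Take $k_0=n$. We have $\ell(r)_y=1-\frac14(1+\langle r,y\rangle/n)^2$. By (7), the total loss on $Z$ is
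$$\text{const}-\frac{|Z|\,\mathrm{cut}(r)}{n^2|E|}.$$
As $|Z|\ge|E|$, each additional cut edge lowers it by at least $1/n^2$.

**Jaccard loss.** Let $T=8n^4|E|$ and $k_0=n+T$. Identify a sign vector with its set of positive coordinates, and add the same $T$ new elements to every label. Adding these elements to a report cannot increase its loss, so it suffices to consider reports containing them.

On the original $n$ coordinates, write
$$D=|r\triangle y|=\frac{n-\langle r,y\rangle}2,\qquad U=|r\cup y|=\frac{|r|+|y|+D}2.$$
The loss is $D/(T+U)$. It lies within $n^2/T^2$ of $D/T$, and within $n^3/T^3$ of $D/T-DU/T^2$. By (7), $\mathbb E_ZD=n/2$ and
$$\mathbb E_Z[DU]=\text{const}+\langle\lambda,r\rangle+\frac{\mathrm{cut}(r)}{2|E|},\qquad\lambda_i=\frac18\Big(n-1+\frac{\deg i}{|E|}\Big)\in\Big[0,\frac n8\Big].$$

It remains to cancel the linear term. Give each label in $Z$ weight $1/|Z|$. For each $i$, add two labels of weight $\lambda_i/T$ each: the all-negative vector, and the vector that is negative only at $i$. Their values of $D$ sum to $n+r_i$. The weighted loss is now
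$$\text{const}-\frac{\mathrm{cut}(r)}{2|E|T^2},$$
up to an error of at most
$$\frac{n^3}{T^3}+\frac{n^4}{4T^3}\le\frac{n^4}{T^3}=\frac1{8|E|T^2}.$$
Different cut values are thus separated by at least $1/(4|E|T^2)$. Multiplying all weights by $8|E||Z|T$ makes them integers. The result is a sample of polynomial length with gap at least $2|Z|/T\ge1/k_0^2$. ∎

## B Proving Proposition 2

We embed the pair loss on small random tuples of coordinates, following the subsampling idea for dense optimization problems [1]. A surrogate report $u$ consists of a distribution $u_I$ on $\{-1,1\}^t$ for each $I\in[k]^t$. With $I$ uniform, define
$$L(u)_y=\mathbb E_I\,\mathbb E_{r\sim u_I}\,\ell_t(r)_{y_I}.$$
This loss is linear on a product of simplices and takes values in $[0,1]$.

Given $p$, an exact minimizer puts each $u_I$ on the lexicographically first optimal report for $y_I$. For any one $I$, we find that report by trying all $2^t\le2k$ candidates. Sampling $I$ then estimates the losses of this minimizer, so $L$ is trainable by Hoeffding's inequality.

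We next compare Bayes risks. Fix $p$, and regard the coordinates $Y_i$ of the label as unit vectors in $L^2(p)$. Then $\underline\ell(p)=1-\nu^2$, where
$$\nu=\max_r\Big\|\frac1k\sum_i\frac{1+r_iY_i}2\Big\|=\frac12\max_{\|\theta\|\le1}\Big(\langle\theta,1\rangle+\frac1k\sum_i|\langle\theta,Y_i\rangle|\Big).$$
Similarly, $\underline L(p)=1-\mathbb E\nu_I^2$, where $\nu_I$ averages over the entries of $I$ instead of $[k]$. Jensen's inequality gives $\mathbb E\nu_I^2\ge\nu^2$.

In the other direction, $\nu,\nu_I\in[0,1]$ implies
$$\nu_I^2-\nu^2\le2(\nu_I-\nu)_+\le\max_{\|\theta\|\le1}\Big(\frac1t\sum_j|\langle\theta,Y_{I_j}\rangle|-\frac1k\sum_i|\langle\theta,Y_i\rangle|\Big).$$
Let $\chi_j$ be independent uniform signs. By symmetrization and the contraction principle [15], the expectation of the right side is at most
$$2\,\mathbb E\max_{\|\theta\|\le1}\frac1t\sum_j\chi_j|\langle\theta,Y_{I_j}\rangle|\le2\,\mathbb E\Big\|\frac1t\sum_j\chi_jY_{I_j}\Big\|\le\frac2{\sqrt t}.$$
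Hence $\underline L\le\underline\ell\le\underline L+2/\sqrt t$.

For every $u$, it follows that $\max_p\min_r\langle p,\ell(r)-L(u)\rangle\le2/\sqrt t$. The minimax theorem gives a random report $\psi(u)$ with $\mathbb E\,\ell(\psi(u))\le L(u)+2/\sqrt t$ coordinatewise. Since $\underline L\le\underline\ell$, we conclude that $R_\ell(\psi(u),p)\le R_L(u,p)+2/\sqrt t$. ∎
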